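\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bA}{\bm{A}}\newcommand{\bH}{\bm{H}}\newcommand{\bQ}{\bm{Q}}
\newcommand{\bU}{\bm{U}}\newcommand{\bX}{\bm{X}}
\newcommand{\bu}{\bm{u}}\newcommand{\bv}{\bm{v}}\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}\newcommand{\by}{\bm{y}}
\newcommand{\cB}{\mathcal{B}}\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}\newcommand{\cU}{\mathcal{U}}
\newcommand{\bbR}{\mathbb{R}}\newcommand{\rE}{\mathrm{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\tr}{tr}

\title{List Privacy of a Reused Secret Block Structure:\\
Decoy Encoding and a Matching Attack at High SNR}
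\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ferreira Da Costa and Mitra proposed to protect block-sparse messages sent
through a public $M\times N$ Gaussian matrix by keeping the $R$ blocks secret.
With i.i.d.\ Gaussian symbols, reusing the blocks eventually exposes them. We
ask how much privacy survives unlimited reuse when the transmitter knows the
matrix and may shape her messages freely. With $\alpha>1$ measurements per
nonzero entry and $\rho>0$ degrees of freedom per measurement, the answer is a
list size, $\ell=\lfloor(1-\rho)/(1-1/\alpha)\rfloor$. For sufficiently sparse
messages and blocks of at least logarithmic length, we construct a stably
decodable encoder that leaves any eavesdropper with $\ell$ equally likely
structures and $\ell$ well-separated messages forever, even without noise.
Conversely, for every encoder of rate $\rho$ and every sufficiently small fixed
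noise level, an exhaustive search confines most messages to lists of size
$\ell$, up to a constant multiple of the noise, once the messages are spread
over order $N\log(R)/M$ directions. Under these conditions, lasting ambiguity at
a positive rate is possible exactly when $\alpha<2$.
\end{abstract}

\section{Introduction}

Compressed sensing is usually turned into a privacy mechanism by hiding the
sensing matrix \cite{rachlin}. When that matrix is a wireless channel, it is
neither secret nor chosen by the transmitter. For this situation, Ferreira Da
Costa and Mitra \cite{source} proposed to hide a partition of the coordinates
into blocks, so that only the legitimate receiver benefits from block sparsity.
They also showed that fourth-order moments reveal a partition that is used too
often, and they left open the trade-off between the communication rate and the
robustness of privacy. Their later work with Li \cite{journal} treats noise and
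gives a spectral attack.

Both attacks assume i.i.d.\ Gaussian symbols. The framework, however, lets the
transmitter design her messages with knowledge of the channel. We show that she
can use this freedom to keep the structure ambiguous against every attack and
for all time, and we determine how much ambiguity she can keep at each rate.

\subsection{Privacy under Unlimited Reuse}

Alice and Bob share a partition $\cB$ of $[N]$ into $R\geq3$ labelled blocks of
length $d$. A union of $K$ blocks is an \emph{admissible support}, and a vector
supported in one is \emph{admissible}. Put $k=Kd$ and $p=k/N$. Alice sends
admissible messages $\bx_1,\dots,\bx_L$, the columns of a matrix $\bX$. Bob and
Eve both observe
\[
 \by_t=\bA\bx_t+\bw_t,\qquad \norm{\bx_t}\leq1,\quad\norm{\bw_t}\leq\eta .
\]
The matrix $\bA\in\bbR^{M\times N}$ has i.i.d.\ $\mathcal N(0,1/M)$ entries and
is known to all, and $M=\alpha k<N$ for a fixed $\alpha>1$. This is the model of
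\cite{source}, with normalized messages, a fixed number of active blocks and an
arbitrary bounded noise. As there, Eve's target is the channel input $\bx_t$
itself. We assume throughout that
\begin{equation}\label{eq:standing}
 \tbinom RK\leq e^M,
\end{equation}
which holds as soon as $d\geq\log(e/p)$.

An \emph{encoder} is any joint law of $\cB$ and the messages. It may depend on
$\bA$ and have memory. For $0\leq\rho\leq1/\alpha$, it has \emph{rate $\rho$ at
resolution $\eta$}, with constant $C_0$, if
\begin{equation}\label{eq:rate}
 \Pr\big(\norm{\bx_t-\bv}\leq\eta\mid\bA,\bx_1,\dots,\bx_{t-1}\big)
 \leq(C_0\eta)^{\rho M}\qquad\text{for all $t$ and all }\bv\in\bbR^N.
\end{equation}
Thus each message has at least $\rho M$ fresh degrees of freedom. Independent
symbols with a bounded density have $\rho=1/\alpha$, and the condition is void
for $\rho=0$. Throughout the paper,
\begin{equation}\label{eq:ell}
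 \ell=\Big\lfloor\frac{1-\rho}{1-1/\alpha}\Big\rfloor\geq1 .
\end{equation}

\subsection{Contributions and Paper Organization}

In Section~\ref{sec:decoy}, for $\rho>0$ and small $p$, we construct an encoder
of rate $\rho$ whose outputs are explained equally well by $\ell$ block
structures. Bob needs only $\cB$ to decode. Theorem~\ref{thm:privacy} shows
that, even from infinitely many noiseless snapshots, Eve identifies $\cB$ with
probability at most $1/\ell$, and her normalized mean squared error is at least
$1-1/\ell-o(1)$ as $p\to0$. The eventual identifiability found in
\cite{source,journal} can therefore be avoided within the framework.

In Section~\ref{sec:attack}, we prove that $\ell$ is optimal at small noise.
Theorem~\ref{thm:attack} gives one attack that produces lists of size $\ell$
against every encoder of rate $\rho$ whose messages are sufficiently spread out.
It covers general secret support models as well as block structures, and its
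constants do not deteriorate as $p\to0$. The attack is an exhaustive search, and
we claim optimality for the list size only, not for the number of snapshots. The
main technical proof is in Appendix~\ref{app:stable}.

Several ingredients have earlier sources. Ciphers whose key stays ambiguous
forever are Shannon's ideal systems \cite{shannon}. Secrecy measured by
distortion or by lists is studied in \cite{cheap,henchman,tsai}, where the key
scrambles a source before transmission; such scrambling does not hide the
channel input. Our encoder is a form of signal space alignment \cite{lee}.
Without noise, the dimension count behind \eqref{eq:ell} follows from the
formula for intersections of generic column spans
\cite{tian}, \cite[Theorem~1.15]{bgm}, which underlies codes attaining the
generalized Singleton bound \cite{st}. We borrow the optimization over
partitions from that work, and a flag argument from Chen and Zhang \cite{cz}.
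Coherence-based bounds for list sparse approximation appear in \cite{agnr}.
These list-decoding results concern a single observation. In our noisy sparse
regime no single-observation bound of this kind holds
(Section~\ref{ssec:structure}), and the short list is a consequence of reuse.

\subsection{Notation}

We write $\norm{\cdot}$ for the Euclidean or Frobenius norm, $\dist$ for the
associated distance, and $\norm{\cdot}_2$ for the spectral norm. The vectors
supported in $S$ form the subspace $\bbR^S$. Unless stated otherwise, constants
and the threshold implied by ``$M$ large'' depend only on $\alpha$ and $\rho$;
the value of $c>0$ may change between statements. We use two standard facts
\cite{vershynin}. A ball of radius $r$ in dimension $n$ has a $\theta$-net of
size at most $(1+2r/\theta)^n$. An $n_1\times n_2$ matrix with i.i.d.\
$\mathcal N(0,1/M)$ entries has spectral norm at most
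$\sqrt{n_1/M}+\sqrt{n_2/M}+s$, except with probability $e^{-Ms^2/2}$.

\section{Privacy with Decoy Structures}\label{sec:decoy}

In this section $\rho>0$, $M$ is large, and $p\leq p_0$ for a sufficiently small
constant $p_0>0$. Put $\omega=4/\log(1/p)$.

\subsection{Alice's encoding}

Besides the shared structure $\cB=\cB_1$, Alice uses decoys
$\cB_2,\dots,\cB_\ell$. For a constant $a>0$ chosen below, call the tuple
$(\cB_1,\dots,\cB_\ell)$ \emph{regular} if:
\begin{enumerate}
\item[(R1)] $a\norm{\bu}\leq\norm{\bA\bu}\leq4\norm{\bu}$ whenever $\bu$ is
admissible for some $\cB_j$;
\item[(R2)] for $i\neq j$, an admissible support of $\cB_i$ and one of $\cB_j$
share at most $\omega M$ coordinates;
\item[(R3)] $\bA$ is stable, in the sense of Proposition~\ref{prop:stable}, for
all $(\ell+1)$-tuples of supports, each admissible for some $\cB_j$.
\end{enumerate}
Regularity does not depend on the order of the structures.

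\begin{lemma}[Most tuples are regular]\label{lem:regular}
With probability at least $1-e^{-M/3}$ over $\bA$, a fraction at least
$1-e^{-M/3}$ of all tuples is regular.
\end{lemma}

The proof is in Appendix~\ref{app:decoy}. Fix such an $\bA$ for the rest of the
section. Alice draws a regular tuple uniformly at random, once and for all. At
each time $t$, she draws a fresh uniform set $T_t$ of $K$ labels. Let $S_j$ be
the union of the blocks of $\cB_j$ with these labels, and let
\[
 \cU_t=\big\{(\bu_1,\dots,\bu_\ell)\in\bbR^{S_1}\times\dots\times\bbR^{S_\ell}:
 \ \bA\bu_1=\dots=\bA\bu_\ell\big\}.
\]
She draws $\bU=(\bu_1,\dots,\bu_\ell)$ uniformly from the unit ball of $\cU_t$
and sends $\bx_t=\bu_1$. Counting equations and using \eqref{eq:ell} gives
\begin{equation}\label{eq:dim}
 D:=\dim\cU_t\geq\ell k-(\ell-1)M\geq\rho M .
\end{equation}
On $\cU_t$, (R1) gives $a\norm{\bu_j}\leq4\norm{\bu_i}$ for all $i,j$. Hence,
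with $a_0=a/(4\sqrt\ell)$,
\begin{equation}\label{eq:comparable}
 \norm{\bu_i}\geq a_0\norm{\bU}\qquad\text{for all }\bU\in\cU_t\text{ and all }i.
\end{equation}

\begin{proposition}[Rate and spread of the messages]\label{prop:rate}
This encoder has rate $\rho$ at every resolution, with $C_0=2/a_0$, even
conditionally on the structures and on $T_t$. Moreover,
$\norm{\bX}_2^2\leq 6L/(\rho N)+3\log N$ with probability at least $1-1/N$.
\end{proposition}

\begin{proof}
By \eqref{eq:comparable}, the set of $\bU\in\cU_t$ with
$\norm{\bu_1-\bv}\leq\eta$ has diameter at most $C_0\eta$. Its probability is at
most $\min(1,C_0\eta)^D\leq(C_0\eta)^{\rho M}$.

Given $\cU_t$, the covariance of $\bU$ is the projector onto $\cU_t$ divided by
$D+2$. Each coordinate belongs to $S_1$ with probability $p$. Given the
structures, the messages are therefore independent with
$\norm{\rE[\bx_t\bx_t^{\mathsf T}]}_2\leq p/(\rho M)\leq1/(\rho N)$. The matrix
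Chernoff bound \cite{tropp} states that independent columns of norm at most one,
with $\norm{\rE[\bX\bX^{\mathsf T}]}_2\leq\mu$, satisfy
$\Pr(\norm{\bX}_2^2\geq\Lambda)\leq N(e\mu/\Lambda)^\Lambda$ for
$\Lambda\geq e\mu$. Take $\mu=L/(\rho N)$ and $\Lambda=6\mu+3\log N$.
\end{proof}

The next lemma, also proved in Appendix~\ref{app:decoy}, shows that the $\ell$
vectors are far from one another.

\begin{lemma}[Separation]\label{lem:sep}
Given the structures and $T_t$, the following holds with probability at least
$1-e^{-cM}$. For all $i\neq j$, the vector $\bu_j$ is at distance at least
$a_0/4$ from every vector admissible for $\cB_i$.
\end{lemma}

\subsection{Bob's decoding}

Bob outputs any $\cB$-admissible vector $\widehat\bx$ with
$\norm{\by_t-\bA\widehat\bx}\leq\eta$. He needs neither the decoys nor $T_t$.

\begin{proposition}[Stability of Bob's decoder]\label{prop:bob}
Let $C_1$ be the constant of Proposition~\ref{prop:stable}, and let $\eta>0$ be
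at most a sufficiently small constant. For each $t$, with probability at least
$1-e^{-cM}$, Bob's error is at most $C_1\eta$ whatever the noise.
\end{proposition}

\begin{proof}
Assume $C_1\eta<a_0/4$, and condition on the structures and on $T_t$. Suppose
the event of Lemma~\ref{lem:sep} holds and $\norm{\widehat\bx-\bx_t}>C_1\eta$.
Then $\bu_1,\dots,\bu_\ell,\widehat\bx$ are pairwise more than $C_1\eta$ apart,
while their images are pairwise within $2\eta$. So $\bx_t$ lies in the set
$Z_{\bA}(S_1,\dots,S_\ell,S';\eta)$ of Section~\ref{ssec:structure}, for one of
at most $e^M$ supports $S'$. By (R3), Proposition~\ref{prop:rate} and
\eqref{eq:rare}, this has probability at most $e^{-(\ell+2)M}$.
\end{proof}

The next theorem allows the label sets $T_t$ to be public. In that case Bob can
use least squares on $S_1$, which takes polynomial time and has error at most
$\eta/a$.

\subsection{Privacy Guarantees under Infinitely Many Snapshots}

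\begin{theorem}[Lasting privacy]\label{thm:privacy}
Let $\alpha>1$, $0<\rho\leq1/\alpha$, $p\leq p_0$ and $M$ be large. Let $\bA$
satisfy Lemma~\ref{lem:regular}, and let Alice use the encoder above. Suppose
Eve has unlimited computing power and observes $\bA$ and the entire sequence
$(T_t,\bA\bx_t)_{t\geq1}$. Then:
\begin{enumerate}
\item[(i)] she guesses the partition $\cB$ with probability at most $1/\ell$;
\item[(ii)] for each $t$, any list of $s$ vectors that she produces comes within
distance $c$ of $\bx_t$ with probability at most $s/\ell+e^{-cM}$;
\item[(iii)] for each $t$, any estimate $\widehat\bx_t$ that she produces
satisfies
\[
 \rE\norm{\widehat\bx_t-\bx_t}^2\geq
 \Big(1-\frac1\ell-\frac{4(\ell-1)}{\rho\log(1/p)}\Big)\rE\norm{\bx_t}^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let the $j$th record consist of $\cB_j$ and the vectors $\bu_j$ drawn at all
times. Permuting the records preserves their joint law with $(T_t)$ and leaves
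the outputs unchanged. Give Eve all $\ell$ records in uniformly random order.
The position of the true record is then uniform and independent of everything
she holds.

For small $p_0$ we have $\omega M<k$, so the $\ell$ partitions are distinct by
(R2). This proves (i). On the event of Lemma~\ref{lem:sep}, which does not
depend on the order of the records, a ball of radius $a_0/9$ contains at most
one $\bu_j$. This proves (ii).

For (iii), the best estimate given the records is their average at time $t$. Its
error is
\[
 \frac1\ell\Big(1-\frac1\ell\Big)\rE\norm{\bU}^2
 -\frac1{\ell^2}\sum_{i\neq j}\rE\langle\bu_i,\bu_j\rangle .
\]
Given $\cU_t$, each entry of $\bU$ has second moment at most
$\rE[\norm{\bU}^2\mid\cU_t]/D$. By (R2) and \eqref{eq:dim}, it follows that
$\rE\langle\bu_i,\bu_j\rangle\leq(\omega/\rho)\rE\norm{\bU}^2$. Finally,
$\rE\norm{\bU}^2=\ell\,\rE\norm{\bx_t}^2$ by symmetry.
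\end{proof}

For example, $\alpha=1+\epsilon^2$ and $\rho=1-\epsilon$ give
$\ell\geq\lfloor1/\epsilon\rfloor$. When $p$ is small enough in terms of
$\epsilon$, Alice uses a fraction $1-\epsilon$ of the channel dimensions, and
Eve never improves on the zero estimate by more than a fraction $O(\epsilon)$.
Bob's stability constant depends on $\epsilon$.

\section{Eavesdropping via List Decoding}\label{sec:attack}

We now allow $0\leq\rho\leq1/\alpha$ and drop the restriction $p\leq p_0$.

\subsection{Structure of the Ambiguous Messages}\label{ssec:structure}

Given supports $S_0,\dots,S_\ell$ of size $k$, let
$Z_{\bA}(S_0,\dots,S_\ell;\eta)$ be the set of $\bu_0\in\bbR^{S_0}$ with
$\norm{\bu_0}\leq1$ for which there exist $\bu_j\in\bbR^{S_j}$,
$1\leq j\leq\ell$, such that
\begin{equation}\label{eq:ambiguous}
 \norm{\bA(\bu_i-\bu_j)}\leq4\eta\quad\text{and}\quad
 \norm{\bu_i-\bu_j}>C_1\eta\qquad(0\leq i<j\leq\ell).
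\end{equation}
However the supports overlap, this set is too small to carry rate $\rho$.

\begin{proposition}[Size of the ambiguous set]\label{prop:stable}
There are constants $C_1,C_2,g>0$ such that, for $M$ large and any fixed
supports $S_0,\dots,S_\ell$ of size $k$, the following holds with probability at
least $1-e^{-(\ell+2)M}$. For every $\eta\in(0,1]$, the set
$Z_{\bA}(S_0,\dots,S_\ell;\eta)$ is covered by at most
$C_2^M\eta^{-(\rho-g)M}$ balls of radius $\eta$.
\end{proposition}

The proof, in Appendix~\ref{app:stable}, does not use Section~\ref{sec:decoy}. A
matrix with this covering property is called \emph{stable} for
$(S_0,\dots,S_\ell)$. If $Z$ is the ambiguous set of a stable matrix and $\bx_t$
obeys \eqref{eq:rate}, then, under the same conditioning,
\begin{equation}\label{eq:rare}
 \Pr(\bx_t\in Z)\leq(C_2C_0^\rho\eta^g)^M\leq e^{-(\ell+3)M}
 \qquad\text{for }\eta\leq\eta_0,
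\end{equation}
where $\eta_0\in(0,1]$ depends only on $\alpha,\rho,C_0$.

This does not let Eve decode a single snapshot. To see why, fix $\eta\leq1$, take
$\cB$ uniform, so that the support $S$ is a uniform $k$-subset, and draw the
nonzero entries of $\bx$ independently and uniformly from
$[\frac1{2\sqrt k},\frac1{\sqrt k}]$. Except with probability $e^{-2M}$ we have
$\norm{\bA\bx}\leq3$, and the noise can round $\bA\bx$ to a net of size
$(7/\eta)^M$. If $\norm{\bx-\bv}\leq1/8$, the set
$\{i:v_i\geq\frac1{4\sqrt k}\}$ differs from $S$ in at most $k/4$ places. For
fixed $\bv$ this has probability at most $2^{5k/4}p^{3k/4}$. So even a list of
size $e^M$ comes within $1/8$ of $\bx$ with probability at most
$e^{-2M}+(7e/\eta)^M2^{5k/4}p^{3k/4}$, which is exponentially small for small
$p$. Eve has to exploit the reuse of the structure.

\subsection{List Decoding with a Finite Number of Snapshots}

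Consider any public family of at most $e^b$ \emph{keys}, with $b\geq M$, in which
each key declares at most $e^M$ supports of size $k$ admissible. The family does
not depend on $\bA$, but Alice's choice of a key may. By \eqref{eq:standing},
block structures form such a family with $b=N\log R$.

Let $\Lambda\geq1$ be a bound on $\norm{\bX}_2^2$. The ratio $L/\Lambda$ measures
the number of directions over which the messages are spread. It can be taken to
be $L$ for orthonormal messages, and is at most $1$ if one unit vector is
repeated. An \emph{explanation} is a matrix $\bX'\in\bbR^{N\times L}$ whose
columns are admissible for one common key, and which satisfies
$\norm{\bX'}_2^2\leq\Lambda$ and $\norm{\by_t-\bA\bx'_t}\leq\eta$ for all $t$.
Given lists $\cL_1,\dots,\cL_L$, it is \emph{new at $t$} if $|\cL_t|<\ell$ and
$\bx_t'$ is more than $C_1\eta$ away from every element of $\cL_t$.
Algorithm~\ref{alg:lists} collects explanations greedily. It does not use the
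law of the messages.

\begin{algorithm}[t]
\caption{Eavesdropping with Lists}\label{alg:lists}
\begin{algorithmic}[1]
\State $\cL_t\gets\emptyset$ for $t=1,\dots,L$
\While{some explanation $\bX'$ is new at more than $\gamma L/3$ indices}
 \State add $\bx_t'$ to $\cL_t$ at each of these indices $t$
\EndWhile
\State \Return $\cL_1,\dots,\cL_L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Vulnerability of every encoder]\label{thm:attack}
Fix $\alpha>1$, $0\leq\rho\leq1/\alpha$, $C_0\geq1$ and $\gamma\in(0,1)$, and let
$M$ be large in terms of $\alpha,\rho,\gamma$. For any family of keys as above,
with probability at least $1-e^{-M}$, the matrix $\bA$ has the following
property. Let $0<\eta\leq\eta_0$, $\Lambda\geq1$ and
\begin{equation}\label{eq:spread}
 \frac L\Lambda\geq\frac{192\,\ell^2}{\gamma^3\eta^2}\cdot\frac bM .
\end{equation}
Then every encoder satisfying \eqref{eq:rate} has the property that, outside an
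event of probability $e^{-M}$, if $\norm{\bX}_2^2\leq\Lambda$, the lists of
Algorithm~\ref{alg:lists} satisfy
\[
 |\cL_t|\leq\ell\ \text{ for all }t,\qquad
 \dist(\bx_t,\cL_t)\leq C_1\eta\ \text{ for at least $(1-\gamma)L$ indices }t,
\]
whatever the noise vectors of norm at most $\eta$.
\end{theorem}

There are too many keys for a union bound to make $\bA$ stable for all of them.
Instead we show that, for every small set of keys, $\bA$ is close to a stable
matrix. The difference affects few messages when the messages are spread out.

\begin{proof}
Put $q=\lceil3\ell/\gamma\rceil\leq4\ell/\gamma$. Then \eqref{eq:spread} gives
\begin{equation}\label{eq:spread2}
 \gamma L/3\geq4q^2b\Lambda/(\eta^2M).
\end{equation}

\emph{Step 1: a nearby stable matrix.} For a $q$-tuple $\kappa$ of keys, consider
all $(\ell+1)$-tuples of supports, each admissible for some key in $\kappa$.
There are at most $(qe^M)^{\ell+1}$ of them. Let $\mathcal G_\kappa$ be the set of
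matrices that are stable for all of them. By Proposition~\ref{prop:stable},
$\Pr(\bA\notin\mathcal G_\kappa)\leq q^{\ell+1}e^{-M}\leq1/2$. Gaussian
isoperimetry \cite{ledoux} states that any set $\mathcal G$ of probability at
least $1/2$ satisfies $\Pr(\dist(\bA,\mathcal G)\geq s)\leq e^{-Ms^2/2}$. Take
$s^2=4qb/M$ and sum over the at most $e^{qb}$ tuples $\kappa$. With probability
at least $1-e^{-qb}\geq1-e^{-M}$, every $\kappa$ has a matrix
$\bA_\kappa\in\mathcal G_\kappa$ with
\begin{equation}\label{eq:near}
 \norm{\bA-\bA_\kappa}^2\leq4qb/M .
\end{equation}
Fix such an $\bA$ and such matrices $\bA_\kappa$. They do not depend on the
encoder or on $\eta$.

\emph{Step 2: few messages are ambiguous.} Let $Z_\kappa$ be the union of the sets
$Z_{\bA_\kappa}(S_0,\dots,S_\ell;\eta)$ over the support tuples of Step~1. By
\eqref{eq:rare}, given the earlier messages, $\bx_t\in Z_\kappa$ with probability
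at most $q^{\ell+1}e^{-2M}\leq e^{-M}$. For $M\geq6/\gamma$, the probability that
this occurs at $\gamma L/3$ or more indices is thus at most
\[
 2^Le^{-M\gamma L/3}\leq e^{-M\gamma L/6}\leq e^{-2q^2b},
\]
where we used \eqref{eq:spread2}, $\Lambda\geq1$ and $\eta\leq1$. Hence, outside
an event of probability $e^{qb-2q^2b}\leq e^{-M}$, every $\kappa$ has fewer than
$\gamma L/3$ indices $t$ with $\bx_t\in Z_\kappa$.

\emph{Step 3: counting the missed messages.} Suppose
$\norm{\bX}_2^2\leq\Lambda$, so that $\bX$ is an explanation. Each round of the
algorithm adds more than $\gamma L/3$ vectors, and the lists hold at most
$\ell L$ in total. So there are at most $q-1$ rounds. Let $\mathcal X$ consist of
$\bX$ and the explanations used in these rounds, and let $\kappa$ contain their
keys. For $\bX'\in\mathcal X$, \eqref{eq:near} gives
\[
 \sum_t\norm{(\bA-\bA_\kappa)\bx_t'}^2
 \leq\norm{\bA-\bA_\kappa}^2\norm{\bX'}_2^2\leq4qb\Lambda/M .
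\]
Discard the indices $t$ of the following three kinds:
\begin{enumerate}
\item[(a)] $\norm{(\bA-\bA_\kappa)\bx_t'}>\eta$ for some $\bX'\in\mathcal X$;
\item[(b)] $\bx_t\in Z_\kappa$;
\item[(c)] $\bX$ is new at $t$ when the algorithm stops.
\end{enumerate}
Each kind has at most $\gamma L/3$ indices. This follows from the last display
and \eqref{eq:spread2} for (a), from Step~2 for (b), and from the stopping rule
for (c).

Suppose a remaining index has $\dist(\bx_t,\cL_t)>C_1\eta$. It is not of kind
(c), so $|\cL_t|=\ell$. Then $\bx_t$ and the elements of $\cL_t$ are $\ell+1$
vectors that are pairwise more than $C_1\eta$ apart. It is not of kind (a), so
each of these vectors $\bu$ satisfies $\norm{\by_t-\bA_\kappa\bu}\leq2\eta$. They
therefore satisfy \eqref{eq:ambiguous} for $\bA_\kappa$, and $t$ is of kind (b),
a contradiction.
\end{proof}

The two theorems meet at the same list size.

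\begin{corollary}[Rate--privacy trade-off]\label{cor:tradeoff}
Fix $\alpha>1$, $0<\rho\leq1/\alpha$, $0<\gamma<1/\ell$, $C_0\geq2/a_0$ and a
sufficiently small $\eta>0$. Let $M\to\infty$ with \eqref{eq:standing},
$p\leq p_0$, $\log N=o(M)$ and $L\geq N\log N$. Consider the block-sparse
encoders that satisfy \eqref{eq:rate} and have $\norm{\bX}_2^2\leq9L/(\rho N)$
with probability tending to one. The smallest list size with which Eve can,
against each of them, locate a fraction $1-\gamma$ of the messages within
$C_1\eta$ with probability tending to one is
$\lfloor(1-\rho)/(1-1/\alpha)\rfloor$.
\end{corollary}

\begin{proof}
With $\Lambda=9L/(\rho N)$ and $b=N\log R$, condition \eqref{eq:spread} holds for
large $M$, so size $\ell$ suffices. By Proposition~\ref{prop:rate}, the encoder
of Section~\ref{sec:decoy} belongs to the class. With zero noise and
$C_1\eta\leq c$, Theorem~\ref{thm:privacy}(ii) shows that lists of size $\ell-1$
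locate an expected fraction at most $1-1/\ell+o(1)$ of its messages. This is
bounded away from $1-\gamma$.
\end{proof}

In this regime, an ambiguity of $j\geq2$ candidates can be sustained at rate
$\rho>0$ if and only if $\rho\leq1-j(1-1/\alpha)$. Each additional candidate
costs $M-k$ degrees of freedom, and no ambiguity survives at a positive rate when
$\alpha\geq2$. For $\alpha>2$, Theorem~\ref{thm:attack} with $\rho=0$ gives lists
of size one with no statistical assumption on the messages. A larger $\alpha$
was found in \cite{source} to delay the moment attack, but privacy that lasts
requires a small $\alpha$.

\appendix

\section{Proof of Proposition \ref{prop:stable}}\label{app:stable}

We first bound the number of small singular values of $\bH\mapsto\bA\bH$ on a
space of matrices with constrained rows.

\begin{lemma}[Row-constrained matrices]\label{lem:rows}
Fix $n\geq1$, $\varepsilon\in(0,1)$, $\beta>0$ and a finite family $\mathcal E$ of
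subspaces of $\bbR^n$. There are $c_*,M_*>0$, depending only on these data, such
that the following holds for $M\geq M_*$. Let $E_1,\dots,E_N\in\mathcal E$, at
most $(n+1)M$ of them nonzero, and let $0\leq m\leq M$ be an integer with
\begin{equation}\label{eq:condition}
 \sum_i\dim(E_i\cap F)\leq(1-\varepsilon)M\dim F+m
 \qquad\text{for all subspaces }F\subseteq\bbR^n .
\end{equation}
Let $\cH$ be the space of $N\times n$ matrices whose $i$th row lies in $E_i$ for
each $i$. With probability at least $1-e^{-\beta M}$, there is a subspace
$\cH_0\subseteq\cH$ of dimension at most $m$ such that
$\norm{\bA\bH}\geq c_*\dist(\bH,\cH_0)$ for all $\bH\in\cH$.
\end{lemma}

\begin{proof}
Delete the coordinates with $E_i=\{0\}$, so that $N\leq(n+1)M$. Let
$G:\cH\to\bbR^m$ be independent of $\bA$, with i.i.d.\ $\mathcal N(0,1/M)$ entries
in orthonormal bases, and put $\Phi(\bH)=(\bA\bH,G(\bH))$. There is
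$K_0=K_0(n,\beta)$ such that $\norm{\Phi}_2\leq K_0$, except with probability
$e^{-(\beta+1)M}$. We bound $\Phi$ from below by treating the possible Gram
matrices $\bH^{\mathsf T}\bH$ locally.

Let $\mathcal Q$ be the compact set of positive semidefinite $n\times n$ matrices
of trace one. Fix $\bQ\in\mathcal Q$, with range $F$, rank $r\geq1$ and least
positive eigenvalue $\sigma^2\leq1$. Since $\mathcal E$ is finite, there is
$\lambda\geq1$ such that $\dist(\bv,E\cap F)\leq\lambda\dist(\bv,F)$ whenever
$\bv\in E\in\mathcal E$. For $\theta\in(0,\sigma/8]$, to be chosen, let
$O_{\bQ}$ be the set of $\bQ'\in\mathcal Q$ such that
\[
 \tr(\bQ'\bm P_{F^\perp})<\theta^2/\lambda^2,\qquad
 \bv^{\mathsf T}\bQ'\bv>\sigma^2/4\ \text{ for all unit }\bv\in F,
\]
where $\bm P_{F^\perp}$ is the orthogonal projector. This is an open
neighborhood of $\bQ$ in $\mathcal Q$.

Let $\cH_F\subseteq\cH$ consist of the matrices with all rows in $F$, and put
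$\nu=rM+m$. By \eqref{eq:condition}, $\dim\cH_F\leq\nu-\varepsilon M$. Fix a
$\theta$-net of its unit ball of size at most $(3/\theta)^{\nu-\varepsilon M}$.

Suppose that $\norm{\Phi}_2\leq K_0$, and that some $\bH\in\cH$ has
$\bH^{\mathsf T}\bH\in O_{\bQ}$ and $\norm{\Phi(\bH)}\leq\theta$. Then
$\norm{\bH}=1$ and $\dist(\bH,\cH_F)\leq\lambda\norm{\bH\bm P_{F^\perp}}<\theta$.
So some net point $\bH^\circ$ is within $2\theta$ of $\bH$, and it satisfies
\begin{equation}\label{eq:netpoint}
 \norm{\bH^\circ\bv}\geq\sigma/4\ \text{ for all unit }\bv\in F,\qquad
 \norm{\Phi(\bH^\circ)}\leq(1+2K_0)\theta .
\end{equation}
A fixed $\bH^\circ$ with the first property has $r$ singular values of size at
least $\sigma/4$. By rotation invariance, $\norm{\Phi(\bH^\circ)}^2$ stochastically
dominates $\sigma^2\chi^2_\nu/(16M)$. Recall that
$\Pr(\chi^2_\nu\leq s\nu)\leq(es)^{\nu/2}$ for $s>0$. As $\nu\geq M$, the second
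property has probability at most $(K_1\theta/\sigma)^\nu$, where
$K_1=4\sqrt e\,(1+2K_0)$. The probability that some net point satisfies
\eqref{eq:netpoint} is therefore at most
\[
 (3/\theta)^{\nu-\varepsilon M}(K_1\theta/\sigma)^\nu
 \leq\big((3K_1/\sigma)^{n+1}\theta^\varepsilon\big)^M .
\]
Choose $\theta=\theta(\bQ)$ so that this is at most $e^{-(\beta+1)M}$. The choice
does not depend on $M$, $m$ or the sequence $(E_i)$.

Cover $\mathcal Q$ by finitely many sets $O_{\bQ}$, and let $c_*$ be the least of
their values $\theta(\bQ)$. For $M\geq M_*$, with probability at least
$1-e^{-\beta M}$, we have $\norm{\Phi(\bH)}\geq c_*\norm{\bH}$ on all of $\cH$. In
that case $\norm{\bA\bH}\geq c_*\norm{\bH}$ on $\ker G$, which has codimension at
most $m$. So the quadratic form $\norm{\bA\bH}^2$ on $\cH$ has at most $m$
eigenvalues below $c_*^2$, an event that depends on $\bA$ alone. Let $\cH_0$ be
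the span of the corresponding eigenvectors.
\end{proof}

We apply the lemma to the differences of the vectors in \eqref{eq:ambiguous}. Let
$J=\{0,\dots,\ell\}$, and put $f(P)=|\bigcap_{j\in P}S_j|$ for nonempty
$P\subseteq J$. For $|P|=n+1\geq2$, let $\Delta:\bbR^P\to\bbR^n$ subtract the first
coordinate from each of the others, and set
\[
 \tau_i=\{j\in P:i\in S_j\},\qquad E_i=\Delta(\bbR^{\tau_i}).
\]
If $\bu_j\in\bbR^{S_j}$, then the matrix $\bH_P$ with columns
$\bu_j-\bu_{\min P}$, for $j\in P\setminus\{\min P\}$, has its $i$th row in $E_i$.
These subspaces belong to a finite family depending only on $n$, and at most
$(n+1)k$ of them are nonzero.

\begin{lemma}[Flag partition]\label{lem:flag}
For every subspace $F\subseteq\bbR^n$ of dimension $r$, there is a partition of
$P$ into nonempty sets $P_0,\dots,P_r$ with
$\sum_i\dim(E_i\cap F)\leq\sum_{s=0}^rf(P_s)-f(P)$.
\end{lemma}

\begin{proof}
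The space $\widetilde F=\Delta^{-1}(F)$ has dimension $r+1$ and contains the
constant vectors. The coordinate functionals $\varphi_j$, $j\in P$, restricted to
$\widetilde F$ are thus nonzero, and they span its dual. Extract a basis
$\varphi_{j_0},\dots,\varphi_{j_r}$. Put $j$ in $P_s$ if $s$ is the least index
with $\varphi_j\in\operatorname{span}(\varphi_{j_0},\dots,\varphi_{j_s})$. Then
$j_s\in P_s$, and functionals taken from distinct parts are linearly independent.
Each part not contained in $\tau_i$ supplies a functional that vanishes on
$\widetilde F\cap\bbR^{\tau_i}$. Hence
\[
 \dim(\widetilde F\cap\bbR^{\tau_i})\leq|\{s:P_s\subseteq\tau_i\}| .
\]
Now $E_i\cap F=\Delta(\widetilde F\cap\bbR^{\tau_i})$, and $\Delta$ lowers the
dimension by one when $\tau_i=P$. Summing over $i$ gives the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:stable}]
Define $g$ by $2g=\rho+\ell-(\ell+1)/\alpha$. By \eqref{eq:ell}, $0<2g<1$. Put
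\[
 \varepsilon=g/(2\ell),\qquad M'=(1-\varepsilon)M,\qquad
 D_0=\lceil(\ell+1)k-\ell M'\rceil .
\]
Then $D_0=\lceil(\rho-3g/2)M\rceil\leq(\rho-g)M$ for large $M$. Let $c_*$ be the
least constant of Lemma~\ref{lem:rows} over $1\leq n\leq\ell$, for the families
above and $\beta=\ell+2$. Set $C_1=4\sqrt\ell/c_*$. Choose a partition of $J$ that
maximizes the sum of $f(P)-M'$ over its parts $P$.

\emph{Case 1: some part $P$ has at least two elements.} Splitting $P$ into
$P_0,\dots,P_r$ cannot increase the sum, so $\sum_sf(P_s)-f(P)\leq rM'$. By
Lemma~\ref{lem:flag}, condition \eqref{eq:condition} holds with $m=0$. On the
event of Lemma~\ref{lem:rows}, the first inequality in \eqref{eq:ambiguous}
gives $\norm{\bH_P}\leq4\sqrt\ell\,\eta/c_*=C_1\eta$. This contradicts the second
inequality, so the ambiguous set is empty.

\emph{Case 2: all parts are singletons.} By maximality, every partition
$P_0,\dots,P_r$ of $J$ satisfies $\sum_sf(P_s)\leq rM'+D_0$. In particular
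$f(J)\leq D_0$. By Lemma~\ref{lem:flag} with $P=J$, condition
\eqref{eq:condition} holds with $m=D_0-f(J)\in[0,M]$. On the event of
Lemma~\ref{lem:rows}, every tuple satisfying \eqref{eq:ambiguous} has
$\dist(\bH_J,\cH_0)\leq C_1\eta$.

Let $I=\bigcap_jS_j$. For each $i\in S_0\setminus I$, choose $j(i)$ with
$i\notin S_{j(i)}$. Define a linear contraction
$\Psi:\cH\to\bbR^{S_0\setminus I}$ by $\Psi(\bH)_i=-H_{i,j(i)}$. Then $\Psi(\bH_J)$
is the restriction of $\bu_0$ to $S_0\setminus I$. So $\bu_0$ is within $C_1\eta$
of the subspace
\[
 W=\Psi(\cH_0)+\bbR^I\subseteq\bbR^{S_0},\qquad\dim W\leq D_0 .
\]
The unit ball of $W$ has an $\eta$-net of size at most $(3/\eta)^{D_0}$. The balls
of radius $(C_1+1)\eta$ in $\bbR^{S_0}$ around its points cover the ambiguous
set, and each is covered by $(2C_1+3)^k$ balls of radius $\eta$. The claim
follows with $C_2=3(2C_1+3)$.
\end{proof}

\section{Proofs of Lemmas \ref{lem:regular} and \ref{lem:sep}}\label{app:decoy}

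\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Draw the structures uniformly, independently of one another and of $\bA$. They
have at most $\ell e^M$ admissible supports in total.

For one support, the upper bound in (R1) fails with probability at most
$e^{-2M}$. The same holds for the lower bound, by Lemma~\ref{lem:rows} with
$n=1$, $m=0$, $\varepsilon=1-1/\alpha$ and $\beta=2$; we take $a=\min(c_*,1)$. So
(R1) fails with probability at most $2\ell e^{-M}$.

For $i\neq j$ and fixed label sets, the supports of $\cB_i$ and $\cB_j$ are
independent uniform $k$-subsets. A given set $I$ lies in such a subset with
probability at most $p^{|I|}$. So they share more than $\omega M$ coordinates
with probability at most $2^kp^{\omega M}\leq e^{-3M}$, and (R2) fails with
probability at most $\ell^2e^{-M}$.

By Proposition~\ref{prop:stable}, (R3) fails with probability at most
$\ell^{\ell+1}e^{-M}$. The total is at most $e^{-2M/3}$ for large $M$, and
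Markov's inequality over $\bA$ concludes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Except with probability $2^{-D}$, we have $\norm{\bU}\geq1/2$, and so
$\norm{\bu_j}\geq a_0/2$ for all $j$ by \eqref{eq:comparable}. The spherical cap
bound \cite[Lemma~2.2]{ball} gives $\Pr(\langle\bm V,\bU\rangle>s)\leq e^{-Ds^2/2}$
for every $s>0$ and every fixed $\bm V$ of norm at most one. Fix $j$ and
$I\subseteq S_j$. Applying this bound on a $\frac12$-net of the unit ball of
$\bbR^I$ yields
\[
 \Pr\big(\norm{\bu_j|_I}>a_0/4\big)\leq5^{|I|}e^{-\rho Ma_0^2/128}.
\]
There are at most $(e/\omega)^{\omega M}$ sets $I\subseteq S_j$ with
$|I|\leq\omega M$. Choose $p_0$ so that $\omega<1/\alpha$ and
$\omega\log(5e/\omega)\leq\rho a_0^2/256$. With probability at least $1-e^{-cM}$,
every $\bu_j$ then has norm at least $a_0/2$, and all these restrictions have norm
at most $a_0/4$.

Finally, let $\bv\in\bbR^{S'}$, where $S'$ is admissible for $\cB_i$ and $i\neq j$.
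By (R2), $|S_j\cap S'|\leq\omega M$. Therefore
$\norm{\bu_j-\bv}\geq\norm{\bu_j}-\norm{\bu_j|_{S_j\cap S'}}\geq a_0/4$.
\end{proof}

\end{document}
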